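\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\T{\mathcal T}
\newcommand\Po{\mathcal P}
\newcommand\Q{\mathcal Q}
\newcommand\B{\mathcal B}
\newcommand\Cc{\mathcal C}
\newcommand\D{\mathcal D}
\newcommand\R{\mathcal R}
\newcommand\LKp{\texorpdfstring{\ensuremath{\mathsf{LK}^p(\T)}}{LKp(T)}}
\newcommand\FV{\mathsf{FV}}
\newcommand\lit{\mathsf{lit}}
\newcommand\hyp{\mathsf{hyp}}
\newcommand\UP{\mathsf U_{\Po}}
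\newcommand\inc{\models_{\T}}
\newcommand\Select{(\mathsf{Select})}
\newcommand\Store{(\mathsf{Store})}
\newcommand\Release{(\mathsf{Release})}
\newcommand\Split{(\mathsf{Split})}
\newcommand\Cut{(\mathsf{cut})}
\newcommand\Init[1]{(\mathsf{Init}_{#1})}

\begin{document}
\title{Completeness without safety\\ for a sequent calculus with procedure calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farooque and Graham-Lengrand~\cite{FGL13} introduced \LKp, a version of Liang and Miller's focussed calculus \textsf{LKF}~\cite{LM09} that calls a decision procedure for a theory $\T$ and lets literals start unpolarised. They proved it complete under two hypotheses: the sequent is \emph{safe}, and the polarisation \emph{does not restrict} $\T$.

We show that the first hypothesis can be dropped, and that the second, read on finite sets of literals, is necessary and sufficient.

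This rests on a description of derivability that holds for every theory and every polarisation set over a countable language. An unfocussed sequent is derivable if and only if it has a tableau closed by inconsistent sets with at most one negative literal each. For a sequent of size $m$, such a tableau of size $n$ yields a derivation with at most $n+1$ focus selections per branch and $2^{O(nm)}$ inferences. The number of selections and the exponent are optimal up to constant factors.

It follows that the polarities of connectives never affect the derivability of unfocussed sequents, safe or not. We also obtain a necessary and sufficient condition for cut-elimination, strictly weaker than safety. For theories with equality, when no nullary literal is polarised, cut-elimination and completeness are equivalent.

Finally, we show that adding one case-splitting rule makes the calculus complete with neither hypothesis.
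\end{abstract}

\tableofcontents
\newpage

\section{\LKp: Definitions}
\label{sec:def}

This section recalls the calculus of~\cite{FGL13} and what was proved about it there. The calculus grew out of an earlier system with fixed polarities~\cite{FL12}, and is also presented in~\cite{Far13,GL14}.

\begin{definition}[Literals and formulae]
Fix a countably infinite set of variables and a countable first-order signature, whose predicate symbols come in pairs $R\neq R^\perp$ with $R^{\perp\perp}=R$. Let $\mathcal L^\top$ be the set of all expressions $R(t_1,\dots,t_k)$. The \emph{literals} form a subset $\mathcal L\subseteq\mathcal L^\top$ closed under negation $(\cdot)^\perp$ and substitution. \emph{Formulae} are given, up to $\alpha$-conversion, by
\[
A,B::= l\mid A\wedge^+B\mid A\vee^+B\mid\exists xA\mid\top^+\mid\bot^+\mid A\wedge^-B\mid A\vee^-B\mid\forall xA\mid\top^-\mid\bot^- .
\]
Negation extends to formulae by exchanging $\wedge^\pm$ with $\vee^\mp$, $\top^\pm$ with $\bot^\mp$, and $\exists$ with $\forall$. The size $\sharp A$ is the number of nodes of $A$, a literal counting as one node.
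\end{definition}

\begin{notation}
A connective written without a sign may have either sign. A substitution $\sigma$ is any map from variables to terms, and $A\sigma$ is the result of applying it without capture. We write $[t/x]$ for the substitution of $t$ for $x$, and $\sigma[y\mapsto z]$ for $\sigma$ modified at $y$. The formulae $A[t/x]$ are the \emph{instances} of $\forall xA$ and of $\exists xA$. Commas denote unions.
\end{notation}

\begin{definition}[Theories and conflicts]
A \emph{theory} $\T$ is given by a predicate $\B\inc$ on sets of literals, read ``$\B$ is inconsistent'', such that
\begin{enumerate}
\item[(T1)] $l,l^\perp\inc$;
\item[(T2)] if $\B\inc$ and $\B\subseteq\B'$, then $\B'\inc$;
\item[(T3)] if $\B,l\inc$ and $\B,l^\perp\inc$, then $\B\inc$;
\item[(T4)] if $\B\inc$, then $\B[t/x]\inc$.
\end{enumerate}
In the \emph{empty theory}, only the sets containing a pair $l,l^\perp$ are inconsistent. A \emph{conflict} is a finite inconsistent set.
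\end{definition}

On a finite set of literals, any substitution acts as a composite of finitely many substitutions $[t/x]$. So all substitutions map conflicts to conflicts.

\begin{definition}[Polarities]
A \emph{polarisation set} is a set $\Po$ of literals that contains no pair $l,l^\perp$ and whose set $\FV(\Po)$ of free variables is finite. A formula is \emph{$\Po$-positive} if it belongs to $\Po$ or its main connective is among $\wedge^+,\vee^+,\exists,\top^+,\bot^+$. It is \emph{$\Po$-negative} if its negation is $\Po$-positive. The remaining literals are \emph{$\Po$-unpolarised} and form the set $\UP$. We let $\Po;A$ be $\Po,A$ if $A\in\UP$, and $\Po$ otherwise. We write $\lit_\Po(\Gamma)$ for $\Po\cap\Gamma$.
\end{definition}

\begin{definition}[\LKp]
The rules of Figure~\ref{fig:LK} derive \emph{unfocussed sequents} $\Gamma\vdash^\Po\Delta$ and \emph{focussed sequents} $\Gamma\vdash^\Po[A]$. Here $\Gamma$ is a finite multiset of literals and $\Po$-negative formulae, and $\Delta$ is a finite multiset of formulae.

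The \emph{hypotheses} of these sequents are the sets $\Gamma,\Delta^\perp$ and $\Gamma,A^\perp$ respectively. We write $\hyp(S)$ for the hypotheses of $S$. The \emph{size} of a sequent is the sum of the sizes of its formulae. In statements, ``sequent'' means ``unfocussed sequent''.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline
\multicolumn{1}{|l|}{\rule{0pt}{12pt}\textsf{Synchronous rules}}\\[4pt]
(\wedge^+)\dfrac{\Gamma\vdash^\Po[A]\quad\Gamma\vdash^\Po[B]}{\Gamma\vdash^\Po[A\wedge^+B]}\qquad
(\vee^+)\dfrac{\Gamma\vdash^\Po[A_i]}{\Gamma\vdash^\Po[A_1\vee^+A_2]}\qquad
(\exists)\dfrac{\Gamma\vdash^\Po[A[t/x]]}{\Gamma\vdash^\Po[\exists xA]}\\[14pt]
(\top^+)\dfrac{}{\Gamma\vdash^\Po[\top^+]}\quad
\Init1\dfrac{\lit_\Po(\Gamma),l^\perp\inc}{\Gamma\vdash^\Po[l]}\ l\in\Po\quad
\Release\dfrac{\Gamma\vdash^\Po N}{\Gamma\vdash^\Po[N]}\ N\text{ not $\Po$-positive}\\[12pt]
\hline
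\multicolumn{1}{|l|}{\rule{0pt}{12pt}\textsf{Asynchronous rules}}\\[4pt]
(\wedge^-)\dfrac{\Gamma\vdash^\Po A,\Delta\quad\Gamma\vdash^\Po B,\Delta}{\Gamma\vdash^\Po A\wedge^-B,\Delta}\qquad
(\vee^-)\dfrac{\Gamma\vdash^\Po A,B,\Delta}{\Gamma\vdash^\Po A\vee^-B,\Delta}\qquad
(\top^-)\dfrac{}{\Gamma\vdash^\Po\top^-,\Delta}\\[14pt]
(\bot^-)\dfrac{\Gamma\vdash^\Po\Delta}{\Gamma\vdash^\Po\bot^-,\Delta}\qquad
(\forall)\dfrac{\Gamma\vdash^\Po A,\Delta}{\Gamma\vdash^\Po\forall xA,\Delta}\ x\notin\FV(\Gamma,\Delta,\Po)\\[14pt]
\Store\dfrac{\Gamma,A^\perp\vdash^{\Po;A^\perp}\Delta}{\Gamma\vdash^\Po A,\Delta}\ A\text{ a literal or $\Po$-positive}\\[12pt]
\hline
\multicolumn{1}{|l|}{\rule{0pt}{12pt}\textsf{Structural rules}}\\[4pt]
\Select\dfrac{\Gamma,P^\perp\vdash^\Po[P]}{\Gamma,P^\perp\vdash^\Po}\ P\text{ not $\Po$-negative}\qquad
\Init2\dfrac{\lit_\Po(\Gamma)\inc}{\Gamma\vdash^\Po}\\[12pt]
\hline
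\end{array}
\]
\caption{System \LKp}
\label{fig:LK}
\end{figure}

\begin{definition}[Validity]
In all structures, $R^\perp$ denotes the complement of $R$ and the signs of connectives are ignored. An \emph{interpretation} is a structure together with an assignment of the variables. A \emph{model of $\T$} is a structure in which no assignment satisfies a conflict. A sequent $S$ is \emph{valid} if no assignment in a model of $\T$ satisfies $\hyp(S)$.
\end{definition}

Validity is thus first-order consequence from the universal closures of the theory lemmas of~\cite{FGL13}. We now give the two hypotheses used in that paper.

\begin{definition}[Restricting a theory]
\label{def:restrict}
A \emph{$\Po$-conflict} is a conflict with at most one $\Po$-negative literal. A set of formulae is \emph{$\Po$-blocked} if it includes a $\Po$-conflict.

Let $\Cc$ be a finite set of literals. We say that $\Po$ \emph{does not restrict $\T$ over $\Cc$} if every conflict that includes $\Cc$ is $\Po$-blocked. We omit ``over $\Cc$'' when $\Cc=\emptyset$. A sequent is \emph{over $(\Cc,\Po)$} if its polarisation set is $\Po$ and its hypotheses include $\Cc$.
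\end{definition}

Every pair $\{l,l^\perp\}$ is a $\Po$-conflict. The definition in~\cite{FGL13} has $\Cc=\emptyset$ and also constrains infinite inconsistent sets, so it implies ours. It is a form of the convexity property of Nelson and Oppen~\cite{NO79}.

\begin{definition}[Safety]
Let $\UP^\downarrow$ be the closure of $\UP$ under substitution. A pair $(\Gamma,\Po)$ is \emph{safe} if
\[\R,p^\perp\inc\quad\text{implies}\quad\lit_\Po(\Gamma'),p^\perp\inc\]
whenever $\Gamma'\supseteq\Gamma$, $p\in\Po$, and $\R$ is a consistent set with $\lit_\Po(\Gamma')\subseteq\R\subseteq\lit_\Po(\Gamma')\cup\UP^\downarrow$. A sequent $S$ with polarisation set $\Po$ is safe if $(\hyp(S),\Po)$ is.
\end{definition}

Farooque and Graham-Lengrand prove that cuts with a safe conclusion are admissible~\cite[Section~5]{FGL13}. From this they deduce that the signs of connectives can be changed in safe sequents~\cite[Section~6]{FGL13}. They then show that valid safe sequents $\vdash^\Po\Delta$ are derivable when $\Po$ does not restrict $\T$ in their sense~\cite[Section~7]{FGL13}. We strengthen these three results, and use none of them.

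\begin{remark}
\label{rem:safety}
Safety is a severe condition in first-order logic. Suppose that $\mathcal L=\mathcal L^\top$ and that $p\in\Po$ is not nullary. Then $p\in\UP^\downarrow$, because $\FV(\Po)$ is finite. If $(\Gamma,\Po)$ is safe, the choice $\R=\lit_\Po(\Gamma),p$ shows that $\lit_\Po(\Gamma),p\inc$ or $\lit_\Po(\Gamma),p^\perp\inc$. So the literals of a safe sequent must already decide every polarised literal that has an argument.
\end{remark}

\section{Valuations and tableaux}
\label{sec:val}

In this section we define a semantics and an unfocussed proof system, both depending on a fixed polarisation set $\Po$. They adapt the partial valuations of Hintikka and Sch\"utte~\cite{Sch60,Smu68}, and tableaux with theory reasoning~\cite{Smu68,Bec99}. What is particular here is the use of $\Po$-conflicts and the different ranges of the two quantifiers.

\begin{definition}[Valuations]
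A \emph{$\Po$-valuation} is a set $V$ of literals that is not $\Po$-blocked. The relation $V\Vdash A$, read ``$V$ forces $A$'', is defined by induction on $\sharp A$:
\begin{itemize}
\item $V\Vdash l$ if $l\in V$;
\item $V$ forces $\top$ and does not force $\bot$;
\item $V\Vdash A\wedge B$ if $V$ forces both $A$ and $B$, and $V\Vdash A\vee B$ if it forces at least one of them;
\item $V\Vdash\forall xA$ if $V\Vdash A[t/x]$ for every term $t$;
\item $V\Vdash\exists xA$ if $V\Vdash A[z/x]$ for some \emph{variable} $z\notin\FV(\Po)$.
\end{itemize}
A set of formulae is forced if all its elements are.
\end{definition}

\begin{definition}[Renamings]
A \emph{$\Po$-renaming} is a substitution that fixes each variable of $\FV(\Po)$ and maps every other variable to a variable outside $\FV(\Po)$. It need not be injective.
\end{definition}

\begin{lemma}[Renaming]
\label{lem:ren}
If $\B$ is a $\Po$-conflict and $\sigma$ is a $\Po$-renaming, then $\B\sigma$ is a $\Po$-conflict.
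\end{lemma}
\begin{proof}
The set $\B\sigma$ is a conflict. Let $l\in\B$. If $\FV(l)\subseteq\FV(\Po)$, then $l\sigma=l$. Otherwise $l\sigma$ has a variable outside $\FV(\Po)$, so it is unpolarised.
\end{proof}

\begin{remark}
\label{rem:rules}
Consider an inference whose conclusion, focussed or not, has a polarisation set $\Q\supseteq\Po$. The polarisation sets of its premisses also include $\Po$. Read upwards, the inference acts on hypotheses as follows.
\begin{itemize}
\item $(\wedge^+)$, $(\wedge^-)$: a disjunction gives one disjunct to each premiss.
\item $(\vee^+)$, $(\vee^-)$: a conjunction gives one or both of its conjuncts.
\item $(\exists)$: a universal formula gives an instance.
\item $(\forall)$: a formula $\exists xA$ gives $A[y/x]$, where $y$ is free neither in the hypotheses of the conclusion nor in $\Po$.
\item $\Release$, $\Store$, $\Select$, $(\bot^-)$: the premiss has no new hypothesis.
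\item $(\top^+)$, $(\top^-)$: the hypotheses of the conclusion contain $\bot$.
\item $\Init1$, $\Init2$: the hypotheses of the conclusion are $\Po$-blocked, since no element of $\Q$ is $\Po$-negative.
\end{itemize}
\end{remark}

\begin{lemma}[Soundness for valuations]
\label{lem:sound}
If $\Gamma\vdash^\Po\Delta$ is derivable, then no $\Po$-valuation forces $\Gamma,\Delta^\perp$.
\end{lemma}
\begin{proof}
Let $V$ be a $\Po$-valuation. We show by induction on the derivation that, for each of its nodes $S$ and each $\Po$-renaming $\sigma$, the set $\hyp(S)\sigma$ is not forced by $V$. Suppose it is, and consider the rule that concludes $S$.
\begin{itemize}
\item The rule is not $(\top^\pm)$, since $\bot$ is not forced. It is not $\Init1$ or $\Init2$, since $V$ would then be $\Po$-blocked by Lemma~\ref{lem:ren}.
\item Suppose it is $(\forall)$, with eigenvariable $y$. Let $z\notin\FV(\Po)$ witness $V\Vdash(\exists xA)\sigma$. Then $\sigma[y\mapsto z]$ is a $\Po$-renaming under which $V$ forces the hypotheses of the premiss.
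\item For every other rule, $V$ forces the hypotheses of some premiss under $\sigma$ itself.
\end{itemize}
The last two cases contradict the induction hypothesis.
\end{proof}

\begin{definition}[Tableaux]
A \emph{tableau} for a finite set $\Theta_0$ of formulae is a finite tree labelled by sets of formulae, with $\Theta_0$ at the root. Each inner node, with label $\Theta$, has a \emph{principal formula} $F\in\Theta$ and the following children:
\[
\begin{array}{ll}
F=A_1\wedge A_2: & \text{one child }\ \Theta,A_i;\\
F=A_1\vee A_2: & \text{two children }\ \Theta,A_1\ \text{ and }\ \Theta,A_2;\\
F=\forall xA: & \text{one child }\ \Theta,A[t/x];\\
F=\exists xA: & \text{one child }\ \Theta,A[y/x],\ \text{ for an eigenvariable }y\notin\FV(\Theta).
\end{array}
\]
The \emph{size} of the tableau is $|\Theta_0|$ plus the number of nodes other than the root.

The tableau is \emph{$\Po$-closed} if no eigenvariable is in $\FV(\Po)$, and every leaf contains $\bot$ or is $\Po$-blocked. It is \emph{closed} if it is $\emptyset$-closed, so that any conflict may be used at a leaf.
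\end{definition}

\begin{lemma}[Existence of valuations]
\label{lem:hintikka}
If a finite set $\Theta_0$ has no $\Po$-closed tableau, then some $\Po$-valuation forces it.
\end{lemma}
\begin{proof}
Call a finite set \emph{open} if it has no $\Po$-closed tableau. When a tableau step is applied to an open set, with its eigenvariable (if any) outside $\FV(\Po)$, at least one child is open.

Let $(F_i,t_i)_{i\geq0}$ list every pair of a formula and a term infinitely often. We define open sets $\Theta_0\subseteq\Theta_1\subseteq\cdots$. If $F_i\in\Theta_i$, then $\Theta_{i+1}$ is obtained by adding
\begin{itemize}
\item both conjuncts, if $F_i$ is a conjunction;
\item a disjunct that keeps the set open, if $F_i$ is a disjunction;
\item $A[t_i/x]$, if $F_i=\forall xA$;
\item $A[y/x]$ for some $y\notin\FV(\Theta_i,\Po)$, if $F_i=\exists xA$.
\end{itemize}
In all other cases $\Theta_{i+1}=\Theta_i$.

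Let $V$ be the set of literals in $\bigcup_i\Theta_i$. An open set does not contain $\bot$ and is not $\Po$-blocked. Since conflicts are finite, $V$ is a $\Po$-valuation. By induction on size, it forces every formula of $\bigcup_i\Theta_i$.
\end{proof}

\section{Encoding tableaux in \LKp}
\label{sec:enc}

We now turn tableaux into derivations. Cuts cannot be used for this, since they need not be admissible (Example~\ref{ex:cut}). Instead we run a proof-search that consults the tableau each time it must choose a focus, and picks a formula that is false according to the information gathered on the current branch. This way of choosing comes from model generation and hyper tableaux~\cite{MB88,BFN96}, and is related to Coquand's backtracking games~\cite{Coq95}. Without a theory, the completeness of focussing is due to Andreoli~\cite{And92} for linear logic, and to Liang and Miller~\cite{LM09,LM24} for \textsf{LKF}.

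Throughout the section we fix a sequent $\Gamma_0\vdash^\Po\Delta_0$ of size $m$, with hypotheses $\Theta_0$, and a tableau $\pi$ for $\Theta_0$ of size $n$. The label of a node $\nu$ of $\pi$ is written $\Theta_\nu$.

\subsection{The asynchronous phase}

A state records the hypotheses met in the asynchronous phases of a branch, and the eigenvariables given to them.

\begin{definition}[States]
A \emph{state} $(\Gamma,\Q,K,w)$ consists of a sequent $\Gamma\vdash^\Q$ whose formulae have size at most $m$, a finite set $K$ of formulae, and a map $w$ from the existential formulae of $K$ to variables outside $\FV(\Po)$, such that
\begin{enumerate}
\item[(S1)] $\Po\subseteq\Q\subseteq\Po\cup\Gamma$;
\item[(S2)] the literals and the $\Po$-negative formulae of $K$ belong to $\Gamma$;
\item[(S3)] $\bot^+\notin K$; if $A\wedge^+B\in K$ then $A,B\in K$; if $A\vee^+B\in K$ then $A\in K$ or $B\in K$; and if $\exists xA\in K$ then $A[w(\exists xA)/x]\in K$.
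\end{enumerate}
The state is \emph{ready} if $\Theta_0\subseteq K$ and no literal of $\Gamma$ is $\Q$-unpolarised. One state \emph{extends} another if each of its four components does.
\end{definition}

\begin{lemma}[Asynchronous phase]
\label{lem:async}
Let $(\Gamma,\Q,K,w)$ be a state and let $\Delta$ have total size $d\leq m$. Using at most $d$ asynchronous inferences per branch, $\Gamma\vdash^\Q\Delta$ can be derived from the sequents of zero or more states $(\Gamma',\Q',K',w')$ that extend the given one and satisfy $\Delta^\perp\subseteq K'$. Moreover, every $\Q'$-unpolarised literal of $\Gamma'$ is a $\Q$-unpolarised literal of $\Gamma$.
\end{lemma}
\begin{proof}
Some asynchronous rule applies to any formula on the right, and it decreases the total size of the right-hand side. Apply these rules for as long as possible. Each branch is either closed by $(\top^-)$ or ends in a sequent $\Gamma'\vdash^{\Q'}$.

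On a branch of the second kind, let $K'$ consist of $K$ and the negations of all formulae that appeared on the right. Each of those formulae has been decomposed or stored. For an existential formula $E\in K'\setminus K$, let $w'(E)$ be the eigenvariable of an inference of the branch that decomposed $E^\perp$. It lies outside $\FV(\Po)$, since $\Po\subseteq\Q$. On $K$, let $w'$ agree with $w$.

Condition (S3) follows from the shape of $(\vee^-)$, $(\wedge^-)$ and $(\forall)$, and from the absence of $\top^-$ on the right. Condition (S2) holds because literals and positive formulae leave the right-hand side only by $\Store$. That rule adds to the polarisation set only a literal that it also adds to the context, and a literal is polarised once it is stored. This gives (S1) and the last claim.
\end{proof}

\subsection{Choosing the focus}

A state gives access to the part of $\pi$ whose eigenvariables have already received a value.

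\begin{definition}[Active nodes and score]
Given a state $(\Gamma,\Q,K,w)$, we define the \emph{active} nodes $\nu$ of $\pi$, each with a substitution $\sigma_\nu$. The root is active, with the identity. Let $\nu$ be an active inner node with principal formula $F$.
\begin{itemize}
\item If $F$ is not existential, the children of $\nu$ are active, with substitution $\sigma_\nu$.
\item If $F$ is existential, with eigenvariable $y$, the child of $\nu$ is active exactly when $F\sigma_\nu\in K$. Its substitution is then $\sigma_\nu[y\mapsto w(F\sigma_\nu)]$.
\end{itemize}
Let $H$ be the union of the sets $\Theta_\nu\sigma_\nu$ over all active $\nu$. The \emph{score} of the state is the number of formulae $G\in H$ such that
\begin{itemize}
\item either $G$ is not $\Po$-negative and $G\in K$,
\item or $G$ is a $\Po$-negative literal and $G^\perp\in\Gamma$.
\end{itemize}
\end{definition}

The second clause of the score is needed only in Section~\ref{sec:split}.

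\begin{remark}
\label{rem:active}
Let $\nu'$ be an active child of $\nu$, and let $F$ be the principal formula of $\nu$. By the eigenvariable condition, $\sigma_{\nu'}$ and $\sigma_\nu$ agree on $\FV(\Theta_\nu)$. So $\Theta_{\nu'}\sigma_{\nu'}$ is $\Theta_\nu\sigma_\nu$ with one \emph{added formula}. That formula is a conjunct, a disjunct or an instance of $F\sigma_\nu$; in the existential case it is the instance at $w(F\sigma_\nu)$. Hence:
\begin{enumerate}
\item $\Theta_0\subseteq\Theta_\nu\sigma_\nu$ for every active $\nu$.
\item $|H|\leq n$, so the score is at most $n$.
\item When a state is extended, active nodes stay active and keep their substitutions. So $H$ can only grow, and a formula counted in the score remains counted.
\item If no eigenvariable of $\pi$ is in $\FV(\Po)$, every $\sigma_\nu$ is a $\Po$-renaming.
\end{enumerate}
\end{remark}

\begin{definition}[Failure]
The formulae that \emph{fail} in a state $(\Gamma,\Q,K,w)$ are defined by induction on size:
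\begin{itemize}
\item a formula that is not $\Po$-negative fails if it belongs to $H\setminus K$;
\item a $\Po$-negative literal $l$ fails if $\lit_\Q(\Gamma),l\inc$;
\item $\bot^-$ fails and $\top^-$ does not;
\item $A\wedge^-B$ fails if $A$ or $B$ fails, and $A\vee^-B$ fails if both do;
\item $\forall xA$ fails if one of its instances belongs to $H$ and fails.
\end{itemize}
\end{definition}

\begin{lemma}[Synchronous phase]
\label{lem:sync}
Let $F$ fail in a ready state $(\Gamma,\Q,K,w)$, with $\sharp F\leq m$. Then $\Gamma\vdash^\Q[F^\perp]$ can be derived from the sequents of zero or more ready states of higher score, without $\Select$ and with at most $\sharp F+1$ inferences per branch.
\end{lemma}
\begin{proof}
By induction on $\sharp F$.
\begin{itemize}
\item $F$ is not $\Po$-negative, so $F\in H\setminus K$.

If $F^\perp$ is $\Q$-positive, it is a literal of $\Q\setminus\Po$. By (S1) it lies in $\lit_\Q(\Gamma)$, and $\Init1$ applies.

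Otherwise we apply $\Release$, and then Lemma~\ref{lem:async} to $\Gamma\vdash^\Q F^\perp$. The resulting states are ready and have $F\in K'$. Their score is higher, by Remark~\ref{rem:active}(3).
\item $F$ is a $\Po$-negative literal. Then $F^\perp\in\Q$, and the failure of $F$ is the premiss of $\Init1$.
\item $F=\bot^-$. We apply $(\top^+)$.
\item $F$ is $A\wedge^-B$, $A\vee^-B$ or $\forall xA$. We apply, respectively, $(\vee^+)$ with a failing conjunct, $(\wedge^+)$, or $(\exists)$ with a failing instance. The induction hypothesis applies to each premiss.\qedhere
\end{itemize}
\end{proof}

The next lemma is the key step. It says that the search can be stuck only if a leaf of the tableau is not blocked.

\begin{lemma}[Progress]
\label{lem:progress}
For every ready state $(\Gamma,\Q,K,w)$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Gamma\vdash^\Q$ can be derived from the sequents of zero or more ready states of higher score, with at most one $\Select$ and at most $m+2$ inferences per branch.
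\item[(b)] There is an active leaf $\nu$ such that $\Theta_\nu\sigma_\nu$ does not contain $\bot$ and is not $\Po$-blocked. Moreover, each $\Po$-negative literal $l$ of $\Theta_\nu\sigma_\nu$ has $l^\perp\notin\Gamma$, and all the other literals of $\Theta_\nu\sigma_\nu$ lie in $\lit_\Q(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We get (a) in each of the following cases.
\begin{itemize}
\item $\lit_\Q(\Gamma)$ is inconsistent. We apply $\Init2$.
\item $\Gamma$ contains a pair $l,l^\perp$. As the state is ready, we may assume $l\in\Q$. We select $l$ and apply $\Init1$.
\item Some $\Po$-negative formula $F\in\Gamma$ fails. Then $F^\perp$ is $\Q$-positive, so we may select it and use Lemma~\ref{lem:sync}.
\end{itemize}
Assume that none of these cases occurs. Then no formula of $K$ fails: the $\Po$-negative ones lie in $\Gamma$ by (S2), and the others do not fail by definition.

Call an active node $\nu$ \emph{good} if no formula of $\Theta_\nu\sigma_\nu$ fails. The root is good, because $\Theta_0\subseteq K$. We claim that every good inner node $\nu$ has a good child. Let $F$ be its principal formula and $G=F\sigma_\nu$. Then $G$ belongs to $H$ and does not fail.
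\begin{itemize}
\item If the main connective of $G$ is $\wedge^+$, $\vee^+$ or $\exists$, then $G\in K$. So the children of $\nu$ are active. By (S3), the added formula of one of them is in $K$, and therefore does not fail.
\item If it is $\wedge^-$, then neither conjunct fails, so the child is good.
\item If it is $\vee^-$, then some disjunct does not fail, and the corresponding child is good.
\item If it is $\forall$, then the child is active, so its added formula is an instance of $G$ lying in $H$. This instance does not fail.
\end{itemize}
Since $\pi$ is finite, it has a good leaf $\nu$. We check (b) for this leaf.

The set $\Theta_\nu\sigma_\nu$ does not contain $\bot^-$, which always fails. It does not contain $\bot^+$ either, which would lie in $H\setminus K$.

Let $l\in\Theta_\nu\sigma_\nu$ be a literal that is not $\Po$-negative. It does not fail, so $l\in K$, and $l\in\Gamma$ by (S2). As the state is ready, $l\in\Q$ or $l^\perp\in\Q$. The latter would give $l^\perp\in\Q\setminus\Po\subseteq\Gamma$, which we have excluded. So $l\in\lit_\Q(\Gamma)$.

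Let $l\in\Theta_\nu\sigma_\nu$ be a $\Po$-negative literal. It does not fail, so $\lit_\Q(\Gamma),l$ is consistent. Since $l^\perp\in\Q$, this implies $l^\perp\notin\Gamma$.

Finally, a $\Po$-conflict in $\Theta_\nu\sigma_\nu$ would be included in $\lit_\Q(\Gamma)$, or in $\lit_\Q(\Gamma),l$ for one such negative literal $l$. All these sets are consistent, so there is none.
\end{proof}

\begin{theorem}[Encoding]
\label{thm:enc}
Assume that
\begin{enumerate}
\item[(i)] either $\pi$ is $\Po$-closed,
\item[(ii)] or $\pi$ is closed, and $\Po$ does not restrict $\T$ over some set of literals $\Cc\subseteq\Theta_0$.
\end{enumerate}
Then $\Gamma_0\vdash^\Po\Delta_0$ has a derivation in \LKp\ in which every branch has at most $n+1$ instances of $\Select$ and at most $(n+2)(m+2)$ inferences. In particular, the derivation has fewer than $2^{(n+2)(m+2)}$ inferences.
\end{theorem}
\begin{proof}
Let $u$ be the number of distinct $\Po$-unpolarised literals in $\Gamma_0$. Apply Lemma~\ref{lem:async} to the state $(\Gamma_0,\Po,\Gamma_0,\emptyset)$ and to $\Delta_0$. Each resulting state has $\Theta_0\subseteq K$, and at most $u$ distinct literals of its context are still unpolarised. As long as such a literal $l$ remains, we polarise it by $\Select$, $\Release$ and $\Store$:
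\[
\dfrac{\dfrac{\dfrac{\Gamma,l\vdash^{\Q,l}}{\Gamma\vdash^\Q l^\perp}}{\Gamma\vdash^\Q[l^\perp]}}{\Gamma\vdash^\Q}
\]
After at most $u$ such rounds we reach a ready state. Its score is at least $u$, since the $u$ literals lie in $\Theta_0\subseteq H\cap K$.

Case (b) of Lemma~\ref{lem:progress} never occurs. Indeed, let $\nu$ be an active leaf that does not contain $\bot$. Under (i), the set $\Theta_\nu\sigma_\nu$ is $\Po$-blocked, by Remark~\ref{rem:active}(4) and Lemma~\ref{lem:ren}. Under (ii), its literals form a conflict, which includes $\Cc$ by Remark~\ref{rem:active}(1); so it is again $\Po$-blocked.

We can therefore apply case (a) repeatedly. Along a branch, the scores of the ready states increase strictly and stay between $u$ and $n$. So the construction stops after at most $n-u+1$ further rounds, and leaves no premiss open.

Every branch thus consists of at most $m$ initial inferences and at most $n+1$ rounds. Each round has at most one $\Select$ and at most $m+2$ inferences. The last claim follows because each rule has at most two premisses.
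\end{proof}

Since $H$ is finite, this construction is an algorithm whenever conflicts and membership in $\Po$ are decidable.

\subsection{Optimality of the bounds}

The next theorem shows that the orders of growth $n$, $nm$ and $2^{\Theta(nm)}$ in Theorem~\ref{thm:enc} cannot be improved, even in the empty theory.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider the empty theory over a constant $0$, a unary function $s$ and unary predicates $a,a^\perp$, with $\mathcal L=\mathcal L^\top$ and $\Po=\{a(s^j0)\mid j\geq0\}$. For all $r,k\geq1$ there is a sequent with polarisation set $\Po$ and size $4k+6$ such that
\begin{itemize}
\item its hypotheses have a $\Po$-closed tableau of size $4r+3$;
\item each of its derivations has at least $2^{kr}$ branches that contain at least $r$ instances of $\Select$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $D$ be a $\wedge^+$-conjunction of $k$ copies of $\top^+\vee^+\top^+$, and let
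\[N=\forall x\,\bigl(a^\perp(x)\vee^-(a(sx)\wedge^+D)\bigr).\]
The sequent is $N,a(0),a^\perp(s^r0)\vdash^\Po$. For $j=0,\dots,r-1$, the tableau instantiates $N$ at $s^j0$, splits the disjunction, closes the left child, and extracts $a(s^{j+1}0)$ from the right child. This takes four nodes for each $j$, and the last node is blocked.

Say that $\Gamma\vdash^\Q$ has \emph{level $i$} if
\begin{itemize}
\item $\Q\supseteq\Po$ contains only literals of the form $a(t)$;
\item $\Gamma$ consists of $N$, $a^\perp(s^r0)$ and elements of $\Q$;
\item $a(s^j0)\in\Gamma$ only for $j\leq i$.
\end{itemize}
Our sequent has level $0$. Consider a derivation of a sequent of level $i<r$. The rule $\Init2$ does not apply. The literals $a^\perp(t)$ with $a(t)\in\Gamma$ are $\Q$-negative and cannot be selected. Selecting $a(s^r0)$ would require $\Init1$, which does not apply. So the derivation selects $N^\perp$ and continues with $(\exists)$ and $(\wedge^+)$, giving the premisses
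\[\Gamma\vdash^\Q[a(t)]\qquad\text{and}\qquad\Gamma\vdash^\Q[a^\perp(st)\vee^-D^\perp].\]
If $t=s^j0$, the first premiss must come from $\Init1$, so $j\leq i$. The second premiss must be released. In whatever order the asynchronous rules are then applied, they lead to $2^k$ copies of $\Gamma,a(st)\vdash^{\Q;a(st)}$, which has level $i+1$. Repeating this argument $r$ times gives the result.
\end{proof}

\section{Derivability under an arbitrary polarisation}

We can now say exactly which sequents \LKp\ derives, whether or not it is complete.

\begin{theorem}[Characterisation of derivability]
\label{thm:char}
For every theory $\T$ and every sequent $\Gamma\vdash^\Po\Delta$, the following are equivalent:
\begin{enumerate}
\item the sequent is derivable in \LKp;
\item no $\Po$-valuation forces $\Gamma,\Delta^\perp$;
\item the set $\Gamma,\Delta^\perp$ has a $\Po$-closed tableau.
\end{enumerate}
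\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound} gives $(1)\Rightarrow(2)$, Lemma~\ref{lem:hintikka} gives $(2)\Rightarrow(3)$, and Theorem~\ref{thm:enc}(i) gives $(3)\Rightarrow(1)$.
\end{proof}

\begin{corollary}[Sequents of literals]
\label{cor:lit}
A sequent with polarisation set $\Po$ whose hypotheses form a set $\B$ of literals is derivable if and only if $\B$ is $\Po$-blocked.
\end{corollary}
\begin{proof}
A valuation forces $\B$ exactly when it includes $\B$.
\end{proof}

\begin{corollary}[Signs of connectives]
\label{cor:conn}
Let two sequents have the same polarisation set, and the same hypotheses once the signs of all connectives are erased. If one of them is derivable, so is the other.
\end{corollary}
\begin{proof}
Forcing does not depend on the signs of connectives.
\end{proof}

This removes the safety hypothesis from the corresponding result of~\cite[Section~6]{FGL13}.

\section{Cut-elimination}

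In this section we determine what the following rule, called $\mathsf{cut}_7$ in~\cite{FGL13}, adds to the calculus:
\[
\Cut\ \dfrac{\Gamma\vdash^\Po A,\Delta\qquad\Gamma\vdash^\Po A^\perp,\Delta}{\Gamma\vdash^\Po\Delta}
\]
A \emph{derivation with cuts} may use this rule anywhere. The word ``derivable'' alone still refers to Figure~\ref{fig:LK}.

\subsection{The strength of cuts}

\begin{definition}[Visible lemmas]
For a $\Po$-conflict $\B=\{l_1,\dots,l_k\}$, let
\[L_\B=\forall\vec y\,(l_1^\perp\vee^-\cdots\vee^-l_k^\perp),\]
where $\vec y$ lists $\FV(\B)\setminus\FV(\Po)$. Empty disjunctions are $\bot^-$, and empty conjunctions are $\top^-$. The set of all the formulae $L_\B$ is written $\Psi_\Po$.
\end{definition}

The models of $\T$ are the structures satisfying $\Psi_\emptyset$. They satisfy every $\Psi_\Po$ under every assignment.

\begin{remark}
\label{rem:term}
Call a set $M$ of literals \emph{total} if it contains exactly one of $l,l^\perp$ for each $l\in\mathcal L$. It defines a \emph{term interpretation} $I_M$. The domain is the set of terms, function symbols act syntactically, and the assignment is the identity. A literal is true when it belongs to $M$; complementary pairs outside $\mathcal L$ receive arbitrary opposite values.

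An assignment in this structure is a substitution $\tau$, and it satisfies $l\in\mathcal L$ exactly when $l\tau\in M$. By induction on size, $I_M$ satisfies every formula forced by a valuation $V\subseteq M$. Every valuation is included in some total set, as it contains no pair $l,l^\perp$.
\end{remark}

\begin{theorem}[One cut suffices]
\label{thm:onecut}
For every sequent $S$ with polarisation set $\Po$, the following are equivalent:
\begin{enumerate}
\item $S$ has a derivation with cuts;
\item no interpretation satisfies $\Psi_\Po\cup\hyp(S)$;
\item $S$ follows from two derivable sequents by one cut on a conjunction of elements of $\Psi_\Po$.
\end{enumerate}
In particular, every sequent that has a derivation with cuts is valid.
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$. Keeping $\Po$ fixed, we prove (2) for every node of the derivation by induction, following Remark~\ref{rem:rules}. A $\Po$-blocked set contradicts $\Psi_\Po$. An eigenvariable lies outside $\FV(\Po)\supseteq\FV(\Psi_\Po)$, so it can be reassigned without affecting $\Psi_\Po$. For $\Cut$, every interpretation satisfies $A$ or $A^\perp$. The other cases are immediate.

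$(2)\Rightarrow(3)$. By the compactness of first-order logic, there is a finite conjunction $L$ of elements of $\Psi_\Po$ such that $\hyp(S),L$ is unsatisfiable. By Remark~\ref{rem:term}, no $\Po$-valuation forces $\hyp(S),L$.

No $\Po$-valuation forces $L^\perp$ either. If it did, it would force $L_\B^\perp$ for some $\Po$-conflict $\B$. It would then include $\B\sigma$ for a $\Po$-renaming $\sigma$, contradicting Lemma~\ref{lem:ren}. By Theorem~\ref{thm:char}, both premisses of the cut on $L$ are derivable.

$(3)\Rightarrow(1)$ is trivial.
\end{proof}

\subsection{Stability}

The following condition on sets of literals replaces safety.

\begin{definition}[Stability]
Let $\Cc$ be a finite set of literals. The pair $(\Cc,\Po)$ is \emph{stable} if, for every finite set of literals $\B\supseteq\Cc$:
\begin{enumerate}
\item[(C1)] if $l\in\UP$ and both $\B,l$ and $\B,l^\perp$ are $\Po$-blocked, then so is $\B$;
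\item[(C2)] if $x\notin\FV(\Cc,\Po)$ and $\B$ is $\Po$-blocked, then so is $\B[t/x]$, for every term $t$.
\end{enumerate}
\end{definition}

\begin{lemma}[Extension]
\label{lem:ext}
If $(\Cc,\Po)$ is stable, then every $\Po$-valuation $V\supseteq\Cc$ is included in a total set $M$ such that $I_M$ satisfies $\Psi_\Po$.
\end{lemma}
\begin{proof}
First, (C1) also holds for polarised literals. Suppose that $l\in\Po$, and that $\B,l$ and $\B,l^\perp$ are blocked while $\B$ is not. Then there are $\Po$-conflicts $\B_1,l$ and $\B_2,l^\perp$ with $\B_1,\B_2\subseteq\B$ and $l^\perp\notin\B_2$. So $\B_2$ has no negative literal. By (T2) and (T3), $\B_1\cup\B_2$ is a $\Po$-conflict, a contradiction.

Since conflicts are finite, it follows that for every $\Po$-valuation $V'\supseteq\Cc$ and every literal $l$, one of $V',l$ and $V',l^\perp$ is a $\Po$-valuation. Enumerating $\mathcal L$, we obtain a total $\Po$-valuation $M\supseteq V$.

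Suppose that $I_M$ falsifies $L_\B$. Then $\B[\vec t/\vec y]\subseteq M$ for some terms $\vec t$. Choose distinct variables $\vec z$ that are not free in $\B$, $\Cc$, $\Po$ or $\vec t$. The set $\Cc,\B[\vec z/\vec y]$ is blocked, by Lemma~\ref{lem:ren}. Applying (C2) to each $z_i$ in turn shows that $\Cc,\B[\vec t/\vec y]$ is blocked. This is impossible for a subset of $M$.
\end{proof}

\begin{theorem}[Criterion for cut-elimination]
\label{thm:cut}
For every polarisation set $\Po$ and every finite set $\Cc$ of literals, the following are equivalent:
\begin{enumerate}
\item every sequent over $(\Cc,\Po)$ that has a derivation with cuts is derivable;
\item the instances of $\Cut$ whose conclusion is over $(\Cc,\Po)$ are admissible;
\item $(\Cc,\Po)$ is stable.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ is trivial.

$(2)\Rightarrow(3)$. By Corollary~\ref{cor:lit}, condition (C1) states the admissibility of a cut on $l$ with conclusion $\B\vdash^\Po$.

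For (C2), let $\B\supseteq\Cc$ be blocked, let $x\notin\FV(\Cc,\Po)$, and let $E=\exists x\bigwedge\B$. No $\Po$-valuation forces $E$, by Lemma~\ref{lem:ren}. A $\Po$-valuation that forces $E^\perp$ contains $l^\perp[t/x]$ for some $l\in\B$, so it does not force $\B[t/x]$. By Theorem~\ref{thm:char}, both $\B[t/x]\vdash^\Po E^\perp$ and $\B[t/x]\vdash^\Po E$ are derivable. As $\Cc\subseteq\B[t/x]$, condition (2) shows that $\B[t/x]\vdash^\Po$ is derivable. So $\B[t/x]$ is blocked.

$(3)\Rightarrow(1)$. Let $S$ be an underivable sequent over $(\Cc,\Po)$. By Theorem~\ref{thm:char}, some $\Po$-valuation forces $\hyp(S)$, and hence includes $\Cc$. Lemma~\ref{lem:ext} and Remark~\ref{rem:term} give an interpretation that satisfies $\Psi_\Po\cup\hyp(S)$. By Theorem~\ref{thm:onecut}, $S$ has no derivation with cuts.
\end{proof}

The next lemma shows that this criterion covers all cuts with a safe conclusion.

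\begin{lemma}[Safety implies stability]
If $(\Gamma,\Po)$ is safe, then $(\lit_\Po(\Gamma),\Po)$ is stable.
\end{lemma}
\begin{proof}
Let $\D\supseteq\lit_\Po(\Gamma)$ be a finite set of literals that is not blocked. Let $\D^+=\D\cap\Po$, and let $\R_0$ be the set of non-negative literals of $\D$, which is consistent. Safety, applied with $\Gamma'=\Gamma,\D$, gives:
\begin{itemize}
\item[$(*)$] if $\R$ is consistent, $\D^+\subseteq\R\subseteq\D^+\cup\UP^\downarrow$, and $q\in\D$ is negative, then $\R,q$ is consistent.
\end{itemize}
Indeed, $\D^+,q$ would otherwise be a $\Po$-conflict. We prove (C1) and (C2) by contraposition.

For (C1), take $\D=\B$ and $l\in\UP$. By (T3) we may assume that $\R_0,l$ is consistent, exchanging $l$ and $l^\perp$ if necessary. By $(*)$, it stays consistent when any one negative literal of $\B$ is added. So $\B,l$ is not blocked.

For (C2), take $\D=\B[t/x]$. Add to $\R_0$ the negative literals of $\D\cap\UP^\downarrow$, one at a time. By $(*)$, the resulting set $\R=\D^+\cup(\D\cap\UP^\downarrow)$ is consistent, and so is $\R,q$ for every negative $q\in\D$. Now $[t/x]$ fixes polarised literals and maps the others into $\UP^\downarrow$. So it would map a $\Po$-conflict in $\B$ to a conflict included in $\R$ or in some such $\R,q$. Hence $\B$ is not blocked.
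\end{proof}

\begin{example}
\label{ex:cut}
In the two propositional theories below, a set of literals is inconsistent when it contradicts the given axioms.
\begin{enumerate}
\item Take the axioms $u\to p$ and $\neg u\to q$, with $\Po=\{p,q\}$. The set $\{p^\perp,q^\perp\}$ violates (C1). The sequent $\vdash^\Po p,q$ follows by a cut on $u$, but is not derivable.
\item Take the axioms $p\vee q$ and $u\to r$, with $\Po=\{p,q,r\}$. A set of literals is blocked exactly when it contradicts $u\to r$. So $(\emptyset,\Po)$ is stable, and all cuts can be eliminated. Yet $(\emptyset,\Po)$ is not safe, as $\R=\{u\}$ shows, and $\Po$ restricts the theory.
\end{enumerate}
\end{example}

\section{Completeness}

We now come to the main theorem. It needs the standard completeness of tableaux modulo a theory, which follows from the lemmas above.

\begin{lemma}[Closed tableaux]
\label{lem:closed}
If a sequent $S$ is valid, then $\hyp(S)$ has a closed tableau.
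\end{lemma}
\begin{proof}
Otherwise some $\emptyset$-valuation forces $\hyp(S)$, by Lemma~\ref{lem:hintikka}. The pair $(\emptyset,\emptyset)$ is stable, by (T2)--(T4). Lemma~\ref{lem:ext} and Remark~\ref{rem:term} then give an interpretation satisfying $\Psi_\emptyset\cup\hyp(S)$. So $S$ is not valid.
\end{proof}

\begin{theorem}[Completeness of \LKp]
\label{thm:complete}
For every theory $\T$, every polarisation set $\Po$ and every finite set $\Cc$ of literals, the following are equivalent:
\begin{enumerate}
\item $\Po$ does not restrict $\T$ over $\Cc$;
\item every valid sequent over $(\Cc,\Po)$ is derivable in \LKp;
\item every valid sequent $\vdash^\Po l_1,\dots,l_k$ over $(\Cc,\Po)$ is derivable in \LKp.
\end{enumerate}
In particular, \LKp\ derives all valid sequents with polarisation set $\Po$, safe or not, if and only if $\Po$ does not restrict $\T$.

When these conditions hold, any closed tableau of size $n$ for the hypotheses of a sequent of size $m$ over $(\Cc,\Po)$ yields a derivation with at most $n+1$ instances of $\Select$ and at most $(n+2)(m+2)$ inferences per branch.
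\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ and the bounds follow from Lemma~\ref{lem:closed} and Theorem~\ref{thm:enc}(ii).

$(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(1)$. Let $\B\supseteq\Cc$ be a conflict. The sequent $\vdash^\Po\B^\perp$ is valid, hence derivable. By Corollary~\ref{cor:lit}, $\B$ is $\Po$-blocked.
\end{proof}

\begin{remark}
Countability is not assumed in~\cite{FGL13}, and $(1)\Rightarrow(2)$ does not depend on it. By compactness, the validity of a sequent rests on finitely many conflicts. Take a countable sublanguage that contains the sequent, these conflicts, and finitely many literals of $\Po$ in which all of $\FV(\Po)$ occurs. The theorem applies to the restrictions of $\T$ and $\Po$ to this sublanguage, and the derivation it gives is correct in the full language.
\end{remark}

Example~\ref{ex:cut}(2) shows that cut-elimination can hold without completeness. This does not happen when equality is available and no nullary literal is polarised.

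\begin{definition}[Theories with equality]
$\T$ is a \emph{theory with equality} if $\mathcal L=\mathcal L^\top$, the signature has a binary predicate $=$, and there is a class of structures interpreting $=$ as the identity such that the conflicts are the finite sets of literals satisfiable in none of them.
\end{definition}

\begin{theorem}[Completeness and cuts with equality]
\label{thm:eq}
Let $\T$ be a theory with equality, and let $\Po$ contain no nullary literal. Then every valid sequent with polarisation set $\Po$ has a derivation with one cut. Consequently, for each finite set $\Cc$ of literals, the conditions of Theorems~\ref{thm:cut} and~\ref{thm:complete} are all equivalent.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:onecut}, it is enough to show that if an interpretation satisfies $\Psi_\Po$, then its structure is a model of $\T$. Suppose instead that some assignment $\rho$ in this structure satisfies a conflict $\B$. After an injective change of variables, we may assume $\FV(\B)\cap\FV(\Po)=\emptyset$.

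Form $\B'$ by replacing each literal $R(t_1,\dots,t_k)$ of $\B$ with $k\geq1$ by the two literals
\[y=t_1\qquad\text{and}\qquad R(y,t_2,\dots,t_k),\]
using a new variable $y\notin\FV(\Po)$ each time. Then $\B'$ is a conflict, its literals are unpolarised, and none of its variables is in $\FV(\Po)$. So $L_{\B'}\in\Psi_\Po$ says that no assignment satisfies $\B'$. Likewise, the conflict $\{y\neq y\}$ puts $\forall y\,(y=y)$ in $\Psi_\Po$. But if we modify $\rho$ by giving each new variable the value of its term $t_1$, we then obtain an assignment satisfying $\B'$. This is a contradiction.

For the last claim, cut-elimination over $(\Cc,\Po)$ now implies completeness over $(\Cc,\Po)$. The converse holds because derivations with cuts have valid conclusions.
\end{proof}

\begin{corollary}[Linear arithmetic]
Consider the signature $0,1,+,-,=,\leq$, with $\mathcal L=\mathcal L^\top$.
\begin{enumerate}
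\item Let inconsistency be unsatisfiability in $\mathbb Q$. If $\Po$ consists of equations, then \LKp\ is complete and admits cuts for the sequents with polarisation set $\Po$.
\item Let inconsistency be unsatisfiability in $\mathbb Z$. Then each of these two properties holds if and only if, of any two literals of $\Po$, one entails the other.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:eq}, we only have to decide whether $\Po$ restricts $\T$.
\begin{enumerate}
\item The literals of a conflict other than its disequations define a convex set. A non-empty convex set covered by finitely many affine subspaces lies in one of them. So every conflict includes a conflict with at most one disequation. All $\Po$-negative literals are disequations, so this is a $\Po$-conflict.
\item Suppose that $\Po$ is a chain under entailment. If a conflict has negative literals, one of them entails all the others, and those others can be removed.

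Conversely, let $\FV(\Po)=\{x_1,\dots,x_d\}$ and $p,q\in\Po$. Suppose that $\vec a\in\mathbb Z^d$ satisfies $p$ but not $q$, and that $\vec b\in\mathbb Z^d$ satisfies $q$ but not $p$. For a new variable $z$, let $\B$ consist of
\[p^\perp,\quad q^\perp,\quad 0\leq z,\quad z\leq1,\quad x_i+z=a_i+(b_i-a_i)z+z\quad(1\leq i\leq d).\]
The literals containing $z$ force $\vec x\in\{\vec a,\vec b\}$, so $\B$ is a conflict. It becomes satisfiable when either $p^\perp$ or $q^\perp$ is removed. Hence it is not $\Po$-blocked.\qedhere
\end{enumerate}
\end{proof}

By Remark~\ref{rem:safety}, the completeness theorem of~\cite{FGL13} applies in these two theories only to sequents whose literals already decide every element of $\Po$.

\section{A system that is complete for every polarisation set}
\label{sec:split}

By Theorem~\ref{thm:complete}, the remaining hypothesis can be removed only by changing the calculus. It is enough to let the procedure return a case split on positive literals:
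\[
\Split\ \dfrac{\Gamma,p_1\vdash^\Po\qquad\cdots\qquad\Gamma,p_k\vdash^\Po}{\Gamma\vdash^\Po}
\quad p_1,\dots,p_k\in\Po\ \text{ and }\ \lit_\Po(\Gamma),p_1^\perp,\dots,p_k^\perp\inc
\]
For $k=0$ this is $\Init2$. The rule follows the treatment of axioms as inference rules by Negri and von Plato~\cite{NvP98}, and splitting on demand in SMT solving~\cite{BNOT06}.

\begin{theorem}[Completeness with splitting]
For every theory $\T$ and every polarisation set $\Po$, a sequent $\Gamma\vdash^\Po\Delta$ is derivable in \LKp\ extended with $\Split$ if and only if it is valid. A closed tableau of size $n$ for its hypotheses yields a derivation in which each branch has at most $n+1$ instances of $\Select$ and $\Split$ in total.
\end{theorem}
\begin{proof}
The rules of Figure~\ref{fig:LK} preserve validity, by Remark~\ref{rem:rules}. So does $\Split$: in a model of $\T$, an assignment that satisfies $\Gamma$ satisfies some $p_i$.

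Conversely, take a closed tableau, which exists by Lemma~\ref{lem:closed}, and run the construction in the proof of Theorem~\ref{thm:enc}. We only have to deal with case (b) of Lemma~\ref{lem:progress}, which can now occur.

Let $(\Gamma',\Q,K,w)$ be the ready state and $\nu$ the leaf given by that case. Since the tableau is closed, $\Theta_\nu\sigma_\nu$ includes a conflict. Let $p_1^\perp,\dots,p_k^\perp$ be its $\Po$-negative literals. Its other literals lie in $\lit_\Q(\Gamma')$, so $\Split$ applies, with premisses $\Gamma',p_i\vdash^\Q$.

Each $((\Gamma',p_i),\Q,K,w)$ is a ready state. Its score is higher, because $p_i^\perp\in H$ and $p_i\notin\Gamma'$. So this inference counts as one round of the construction, and the bound on the number of rounds is unchanged.
\end{proof}

\end{document}
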